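# Exact Convergence Criteria for Three Step Schemes under a Center Condition Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Newton-like processes, and in particular weighted three step schemes, for equations in Banach spaces. Apart from continuity, the only hypothesis on the first derivative is a center condition with an arbitrary modulus. A pair of scalar sequences gives a necessary and sufficient criterion for the convergence of all processes whose step operators obey prescribed norm bounds. One planar equation attains the error bounds at every step. For strictly increasing moduli, the criterion is also sharp, up to its boundary, for Newton's scheme, for Traub's scheme, and for the class of three step schemes with weights within prescribed distances of the identity. Beyond it there are $C^\infty$ counterexamples in $\mathbb R^3$ with the maximum norm. If only a center-Lipschitz constant $L_0$ and a bound $\eta$ on the first step are given, the optimal bound on $L_0\eta$ lies in $[0.267,0.268]$ for Newton's scheme and in $[0.276,0.277]$ for Traub's. On the real line it equals $5/18$ for both. The exact local radius under the center condition is also obtained.

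**Keywords:** iterative schemes; exact convergence criterion; center-Lipschitz condition; majorizing sequences; Banach space

## 1. Introduction

Let $E,E_1$ be real Banach spaces, let $D\subset E$ be open and convex, and let $F:D\to E_1$ be continuously Fréchet differentiable. To approximate a solution $x_*$ of
$$F(x)=0,\tag{1}$$
Regmi, Argyros, Argyros and George [1] considered the family
$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n-A_nF'(x_n)^{-1}F(y_n),\\ x_{n+1}&=z_n-B_nF'(x_n)^{-1}F(z_n),\end{aligned}\tag{2}$$
with linear weights $A_n,B_n$. Their aim was a single convergence criterion, as weak as possible, that involves only the first derivative. Numbering the substeps consecutively turns (2) into a process
$$v_0=x_0,\qquad v_{k+1}=v_k-W_kF(v_k),\qquad W_k\in L(E_1,E).\tag{3}$$

**Newton's Scheme** [2]: $W_k=F'(v_k)^{-1}$.

**Traub's Scheme** [3]: $W_{mn+j}=F'(v_{mn})^{-1}$ for $0\le j<m$. Unless stated otherwise $m=3$, which is (2) with $A_n=B_n=I$.

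The usual criteria employ two conditions on $F'$. A center condition compares $F'(x)$ with the derivative at one fixed point. A second condition compares $F'(x)$ with $F'(y)$ for all $x,y$. In the Lipschitz case, with constants $L_0$ and $L$, Kantorovich's criterion $2L\eta\le1$ has been weakened to $(L_0+L)\eta\le1$ [4], and further in [5,6]. Multistep schemes are treated in [1,7].

The second condition can be costly. For
$$F(x)=x-\eta-\int_0^x u\sin(\nu u)\,du,\qquad x_0=0,$$
we may take $L_0=1$ for every $\nu$, whereas $L\to\infty$ as $\nu\to\infty$. Gutiérrez and Hernández [8] showed that Newton's scheme needs no second condition if $L_0\eta\le(14-4\sqrt6)/25\approx0.168$; see also [9]. All these criteria are sufficient conditions. The classical sharp results, such as Kantorovich's theorem and the optimal local radii in [10], rest on scalar extremal equations.

We determine exactly what the center condition implies, for an arbitrary modulus.

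- Theorems 1 and 2 give a necessary and sufficient criterion, with attained error bounds, for the class of processes (3) with prescribed norm bounds on $W_k$.
- Theorem 3 shows that the criterion stays sharp, up to its boundary, when $W_k$ is built from the true derivative of a smooth operator, as in (2). Here the modulus is assumed strictly increasing.
- Theorem 4 finds the threshold on the real line for schemes without free weights. In the Lipschitz case it is strictly larger for Newton's and Traub's schemes, so no scalar equation is extremal.

The proof does not add up step lengths, as a classical majorizing sequence does. It measures the distance from $v_k$ to the $k$th iterate of the modified Newton scheme. The majorization of the modified scheme is classical [2,11], and so is the comparison of a perturbed fixed point iteration with the exact one [12, Chapter 12]. As in [13], the starting point may differ from the center. To our knowledge, the resulting pair of sequences and its exactness are new. We do not determine the optimal criterion for Newton's or Traub's scheme when a second modulus is also prescribed.

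Section 2 treats the scalar sequences. Sections 3 and 4 contain the semi-local and local results. Examples and conclusions follow in Sections 5 and 6.

## 2. Convergence for Majorizing Sequences

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\omega(0)=0$. Extend it by zero to the negative axis, and set
$$\Omega(t)=\int_0^t\omega(s)\,ds,\qquad h(p,b)=\int_0^1\omega(p+\theta b)\,d\theta .$$
Let $\kappa_k:[0,\infty)^{k+1}\to[0,\infty]$ be nondecreasing in each variable. For $\eta,r\ge0$, put $p_0=0$, $b_0=r$ and
$$\begin{aligned}p_{k+1}&=\eta+\Omega(p_k),& \Delta_k&=p_{k+1}-p_k,\\ t_k&=p_k+b_k,& g_k&=\Omega(t_k)-\Omega(p_k),\\ \rho_k&=b_k+g_k+\Delta_k,& b_{k+1}&=g_k+\bar\kappa_k\rho_k,\end{aligned}\tag{4}$$
where $\bar\kappa_k=\kappa_k(t_0,\dots,t_k)$. The sequence $\{b_k\}$ stops if $\bar\kappa_k=\infty$. The sequence $\{p_k\}$ is nondecreasing, and it is bounded exactly when $p=\eta+\Omega(p)$ has a nonnegative solution. Its limit $p_*$ is then the least one, and we write
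$$e_k=b_k+p_*-p_k.$$

Our criterion is the following.

**(C)** Every $\bar\kappa_k$ is finite, $\{p_k\}$ is bounded, and $b_k\to0$.

**Lemma 1.** *Let $\lambda\ge1$, $\eta'\ge\lambda\eta$ and $r'\ge\lambda r$. As long as the sequences for $(\eta',r')$ are defined, so are those for $(\eta,r)$, and $\lambda p_k\le p_k'$, $\lambda\Delta_k\le\Delta_k'$, $\lambda b_k\le b_k'$. In particular, (C) for $(\eta',r')$ implies (C) for $(\eta,r)$.*

**Proof.** We have $\Delta_0=\eta$, $\Delta_{k+1}=\Delta_kh(p_k,\Delta_k)$ and $g_k=b_kh(p_k,b_k)$. The functions $h$ and $\kappa_k$ are nondecreasing, so the claim follows by induction. $\square$

We next describe the schemes for which sharpness will be proved. Fix a center $\bar x\in D$.

**Definition 1.** Let $m\ge1$, write $k=mn+j$ with $0\le j<m$, and put $x_n=v_{mn}$. A *weighted $m$-step scheme* is a process (3) with
$$W_k=C_k\sum_l\alpha_{jl}\Big(\sum_{i=0}^j\theta_{jli}F'(v_{mn+i})\Big)^{-1}.\tag{5}$$
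The finitely many numbers $\alpha_{jl}>0$ and $\theta_{jli}\ge0$ are given, with $\sum_l\alpha_{jl}=\sum_i\theta_{jli}=1$. The weight $C_k\in L(E,E)$ is a function of $v_{mn},\dots,v_k$. It is *admissible* if
$$\|C_k-I\|\le a_j(\|v_{mn}-\bar x\|,\dots,\|v_k-\bar x\|),$$
where the given functions $a_j\ge0$ are continuous and nondecreasing, and $a_0=0$. The scheme is *plain* if all $a_j$ vanish.

Scheme (2) has this form, with weights $I,A_n,B_n$. Newton's and Traub's schemes are plain. So are the variants of (2) that invert $F'(y_n)$, or a convex combination of $F'(x_n)$ and $F'(y_n)$, in the later substeps.

For a weighted scheme we always take $\kappa_k(t_0,\dots,t_k)=K_j(t_{mn},\dots,t_k)$, where
$$K_j(s_0,\dots,s_j)=\big(1+a_j(s_0,\dots,s_j)\big)\sum_l\frac{\alpha_{jl}}{1-\mu_{jl}}-1,\qquad \mu_{jl}=\sum_i\theta_{jli}\,\omega(s_i).\tag{6}$$
We set $K_j=\infty$ if some $\mu_{jl}\ge1$.

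Criterion (C) can then be tested in finitely many steps. For $p,b\ge0$ define $\pi_0=1$ and
$$\pi_{j+1}=\pi_j\Big[h(p,\pi_jb)+K_j(p+\pi_0b,\dots,p+\pi_jb)\big(1+h(p,\pi_jb)\big)\Big].\tag{7}$$
Set $Q(p,b)=\pi_m$, with $Q=\infty$ if an infinite $K_j$ occurs. The function $Q$ is nondecreasing in both variables, and $Q(0,0)=0$. The two tests are as follows.

**(T+)** $\{p_k\}$ is bounded and $Q(p_*,e_k)<1$ for some multiple $k\ge0$ of $m$.

**(T−)** Some $\bar\kappa_k$ is infinite, or $b_k>0$ and $Q(p_k,b_k)\ge1$ for some multiple $k\ge0$ of $m$.

**Lemma 2.** *Consider a weighted $m$-step scheme, and let $\omega$ be strictly increasing.*

*(i) (T+) implies (C).*

*(ii) (T−) implies that (C) fails.*

*(iii) For each $\lambda>1$, either (T+) holds for $(\eta,r)$ or (T−) holds for $(\lambda\eta,\lambda r)$.*

*(iv) For a plain scheme, $Q(p,b)<1$ if and only if*
$$q(p,b):=2\omega(p+b)+h(p,b)<1.$$

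**Proof.** (i) Put $\gamma_i=g_i+p_*-p_{i+1}$. By convexity of $\Omega$,
$$\gamma_i=[\Omega(p_i+b_i)-\Omega(p_i)]+[\Omega(p_*)-\Omega(p_i)]\le\Omega(p_*+e_i)-\Omega(p_*)=e_ih(p_*,e_i).$$
Also $t_i\le p_*+e_i$, $\rho_i\le e_i+\gamma_i$ and $e_{i+1}=\gamma_i+\bar\kappa_i\rho_i$. Form the numbers $\pi_j$ at $(p_*,e_k)$. If $i$ is a multiple of $m$ with $e_i\le e_k$, induction on $j$ gives $e_{i+j}\le\pi_je_i$ for $j\le m$, and the factors $\bar\kappa$ involved are finite. Hence $e_i\to0$ geometrically.

(ii) Suppose that all $\bar\kappa_i$ are finite, and form the $\pi_j$ at $(p_k,b_k)$. If $i\ge k$ is a multiple of $m$ with $b_i\ge b_k$, dropping $\Delta$ from (4) gives $b_{i+j}\ge\pi_jb_k$ for $j\le m$. Thus $b_{k+mn}\ge b_k>0$ for all $n$.

(iii) Suppose that (T−) fails for $(\lambda\eta,\lambda r)$, and mark the sequences for these data with primes. If $\eta=0$, then $p_*=0$ and $Q(0,r)\le Q(0,\lambda r)<1$, so (T+) holds with $k=0$.

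Let $\eta>0$. Then $\Delta_k>0$ for all $k$ and $\bar\kappa_k>0$ for $k\ge m$. So $b_k>0$, and likewise $b_k'>0$, for $k>m$.

The sequence $\{p_k'\}$ is bounded. This is clear if $\omega<1/3$ everywhere. Otherwise unboundedness would give $\omega(p_k')\ge1/3$ for large $k$. Every bracket in (7) at $(p_k',b_k')$ would then be at least one, and (T−) would hold.

By Lemma 1, $\{p_k\}$ is bounded and $Q(\lambda p_k,\lambda b_k)<1$ for all multiples $k>m$ of $m$. Let $\pi_j'$ be the numbers (7) at $(\lambda p_k,\lambda b_k)$. Each bracket is at least $\omega(\eta)>0$, and $\pi_m'<1$. Therefore $\pi_j'\le M:=\max\{1,\omega(\eta)^{-m}\}$.

Take $k$ so large that $p_*+M(p_*-p_k)\le\lambda p_k$, and form the $\pi_j$ at $(p_*,e_k)$. If $\pi_j\le\pi_j'$, then
$$p_*+\theta\pi_je_k\le\lambda p_k+\theta\pi_j'\lambda b_k\qquad(0\le\theta\le1).$$
Induction gives $\pi_m\le\pi_m'<1$, which is (T+).

(iv) Put $\mu=\omega(p+b)$. If $\mu\ge1$, both inequalities fail. Otherwise the first bracket in (7) is $(h(p,b)+\mu)/(1-\mu)$, which is below one exactly when $q(p,b)<1$. Now $K_j(s,\dots,s)=\omega(s)/(1-\omega(s))$ for all $j$. By monotonicity, all later brackets are below one if the first is, and all are at least one if the first is. $\square$

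## 3. Semi-Local Convergence

Write $B[x,s]$ for the closed ball. We use the following conditions (A).

**(A1)** $\Gamma=F'(\bar x)^{-1}\in L(E_1,E)$ exists, $\|\Gamma F(\bar x)\|\le\eta$ and $\|x_0-\bar x\|\le r$.

**(A2)** $\|\Gamma(F'(x)-F'(\bar x))\|\le\omega(\|x-\bar x\|)$ for all $x\in D$.

**(A3)** Whenever $v_0,\dots,v_k\in D$ and the right side below is finite, $W_k$ exists and
$$\|W_kF'(\bar x)-I\|\le\kappa_k(\|v_0-\bar x\|,\dots,\|v_k-\bar x\|).$$

**(A4)** $B[\bar x,\sup_kt_k]\subset D$.

The usual semi-local setting is $\bar x=x_0$ and $r=0$. Then $\omega$ is the function $\psi_0$ of [1]. The second modulus $\psi$ of [1] is not needed.

**Remark 1.** For a weighted scheme with admissible weights, (A3) with (6) follows from (A2). Indeed, $\|T\|\le\mu<1$ gives $\|(I-T)^{-1}-I\|\le\mu/(1-\mu)$, and
$$\|CH-I\|\le(1+\|C-I\|)(1+\|H-I\|)-1.$$
Other schemes also satisfy (A3). Consider Ostrowski's operator $(2[y,x;F]-F'(x))^{-1}$ with the integral divided difference. Here one may take $\kappa=\mu/(1-\mu)$ with $\mu=\omega(t)+2\int_0^1\omega((1-\theta)t+\theta s)\,d\theta$, where $t=\|x-\bar x\|$ and $s=\|y-\bar x\|$, and $\kappa=\infty$ if $\mu\ge1$.

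**Theorem 1.** *Under conditions (A) and (C), process (3) is well defined and converges to a solution $x_*\in B[\bar x,p_*]$ of (1). For all $k$,*
$$\|v_k-\bar x\|\le t_k,\qquad\|\Gamma F(v_k)\|\le\rho_k,\qquad\|v_k-x_*\|\le e_k.\tag{8}$$

**Proof.** Translate so that $\bar x=0$, and set $G(x)=x-\Gamma F(x)$. Then $\|G(0)\|\le\eta$ and $\|G'(x)\|\le\omega(\|x\|)$. For $x,y\in D$ with $\|x\|\le p$ and $\|y-x\|\le b$, integration along the segment gives
$$\|G(y)-G(x)\|\le\Omega(p+b)-\Omega(p).\tag{9}$$

Let $u_0=0$ and $u_{k+1}=G(u_k)$. By (9) and induction, $\|u_k\|\le p_k$ and $\|u_{k+1}-u_k\|\le\Delta_k$. Hence $u_k$ converges to a fixed point $x_*$ of $G$, and $\|u_k-x_*\|\le p_*-p_k$.

We claim that $\|v_k-u_k\|\le b_k$. This holds for $k=0$. Suppose it holds up to $k$. Then $\|v_i\|\le t_i$ for $i\le k$. So $W_k$ exists, and $H_k=W_kF'(0)$ satisfies $\|H_k-I\|\le\bar\kappa_k$. By (9), $\|G(v_k)-G(u_k)\|\le g_k$. The identities
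$$\Gamma F(v_k)=(v_k-u_k)-(u_{k+1}-u_k)-\big(G(v_k)-G(u_k)\big),$$
$$v_{k+1}-u_{k+1}=\big(G(v_k)-G(u_k)\big)-(H_k-I)\Gamma F(v_k)$$
give $\|\Gamma F(v_k)\|\le\rho_k$ and then $\|v_{k+1}-u_{k+1}\|\le g_k+\bar\kappa_k\rho_k=b_{k+1}$.

This proves the claim and (8). Finally, $e_k\to0$ by (C). $\square$

All the estimates in this proof can be equalities at once. Define
$$Y(s,w)=-\operatorname{sgn}(w)\big(\Omega(s+|w|)-\Omega(s)\big).$$
Its partial derivatives
$$Y_s=-\operatorname{sgn}(w)\big(\omega(s+|w|)-\omega(s)\big),\qquad Y_w=-\omega(s+|w|)$$
are continuous on $\mathbb R^2$, and
$$\omega(s)+|Y_s|=|Y_w|\le\omega(|s|+|w|).\tag{10}$$

**Theorem 2.** *Give $D=\mathbb R^2$ the norm $|s|+|w|$, and let*
$$F(s,w)=(s,w)-\big(\eta+\Omega(s),\,Y(s,w)\big),\qquad\bar x=0,\qquad x_0=(0,r).$$
*Then (A1) and (A2) hold. As long as $\bar\kappa_k<\infty$, there are operators $W_k$ satisfying (A3) for which*
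$$v_k=(p_k,(-1)^kb_k).$$
*Equality holds in the first two bounds of (8), and in the third if $\{p_k\}$ is bounded. Consequently, (C) is necessary and sufficient for every process satisfying (A) to be well defined and convergent.*

**Proof.** The operator norm is the largest absolute column sum. So (10) gives $F'(0)=I$ and (A2), while (A1) is clear. Set
$$W_k(s,w)=\big(s,\ w+\bar\kappa_k(w-(-1)^ks)\big),$$
so that $\|W_k-I\|=\bar\kappa_k$. If $v_k$ has the stated form, then $\|v_k\|=t_k$ and
$$F(v_k)=\big(-\Delta_k,\,(-1)^k(b_k+g_k)\big),\qquad(W_k-I)F(v_k)=\big(0,(-1)^k\bar\kappa_k\rho_k\big).$$
Hence $v_{k+1}=(p_{k+1},(-1)^{k+1}b_{k+1})$. The equalities follow, with $x_*=(p_*,0)$.

If some $\bar\kappa_k$ is infinite, (A3) allows $W_k$ to be undefined. Otherwise $\{v_k\}$ converges only if $\{p_k\}$ is bounded and $b_k\to0$. Sufficiency is Theorem 1. $\square$

The operators $W_k$ in Theorem 2 are not formed from $F'$. To treat scheme (2), we must prescribe the derivative at the iterates without disturbing the values there.

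**Lemma 3.** *Let $X$ be a finite-dimensional normed space and let $\omega$ be strictly increasing. Let $G:X\to X$ be locally Lipschitz with $\|G'(x)\|\le\omega(\|x\|)$ almost everywhere. Let $V\subset X$ be finite, and let $T(v)$, $v\in V$, be linear operators with $\|T(v)\|\le\omega(\|v\|)$. For each $\lambda>1$ there is a $C^\infty$ map $\widetilde G:X\to X$ such that*
$$\|\widetilde G'(x)\|\le\omega(\|x\|)\quad(x\in X),\qquad\widetilde G(0)=\lambda G(0),$$
$$\widetilde G(\lambda v)=\lambda G(v),\qquad\widetilde G'(\lambda v)=T(v)\quad(v\in V).$$

**Proof.** The map $G_1(x)=\lambda G(x/\lambda)$ has Lipschitz constant at most $\omega(R/\lambda)$ on $B[0,R]$.

Let $J(x)=c(x)x$, where $c(x)=\max\{0,1-\varepsilon/\|x\|\}$ and $c(0)=0$. This map is nonexpansive. Indeed, if $\|x\|\ge\|y\|$ and $\|x\|>\varepsilon$, then
$$\|Jx-Jy\|\le c(x)\|x-y\|+(c(x)-c(y))\|y\|\le c(x)\|x-y\|+\frac{\varepsilon}{\|x\|}(\|x\|-\|y\|)\le\|x-y\|.$$
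Convolve $G_1\circ J$ with a smooth probability density supported in $B[0,\varepsilon/2]$. The result $G_2$ is smooth, equals $\lambda G(0)$ near zero, and satisfies $\|G_2'(x)\|\le\omega(\|x\|/\lambda)$. It tends to $G_1$ locally uniformly as $\varepsilon\to0$.

Choose disjoint closed balls around the nonzero points of $\lambda V$, none containing zero. On them, $\omega(\|x\|)-\omega(\|x\|/\lambda)\ge2\delta$ for some $\delta>0$. Correct the values of $G_2$ at their centers by vector multiples of fixed bump functions supported in these balls. For small $\varepsilon$, the corrected map $G_3$ has the required values, and $\|G_3'(x)\|\le\omega(\|x\|)-\delta$ on the balls.

At each center $a=\lambda v$, now add
$$\chi(x-a)\big(T(v)-G_3'(a)\big)(x-a).$$
Here $\chi$ is a standard logarithmic cutoff. It is smooth, $0\le\chi\le1$, it equals one near zero, and both its support and $\sup_y\|y\|\|\chi'(y)\|$ are as small as we wish. The value at $a$ is unchanged, and the derivative there becomes $T(v)$.

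On the support, the new derivative is arbitrarily close to $(1-\chi)G_3'(a)+\chi T(v)$, whose norm is at most $\omega(\|a\|)-\delta$. The required bound follows from the continuity of $\omega$. $\square$

**Theorem 3.** *Fix a weighted $m$-step scheme, and let $\omega$ be strictly increasing. Suppose that (C) fails for $(\eta,r)$, and let $\lambda>1$. Give $\mathbb R^3$ the maximum norm or the sum norm. Then there are a $C^\infty$ map $F:\mathbb R^3\to\mathbb R^3$, a starting point and admissible invertible weights such that (A1) and (A2) hold with data $(\lambda\eta,\lambda r)$, and one of the following occurs:*

*(a) the scheme has to invert a singular operator;*

*(b) from some index on, the iterates $x_n$ take at most two values, and these are not solutions.*

**Proof.** *Step 1: reduction to a finite orbit.* By Lemma 2(i) and (iii), (T−) holds for $(\sqrt\lambda\,\eta,\sqrt\lambda\,r)$. Rename these data $(\eta,r)$. The remaining factor $\sqrt\lambda$ is used in Step 4. We may assume that one of two cases holds.

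- **Case I.** There is a multiple $N$ of $m$ with $b_N>0$ and $Q(p_N,b_N)\ge1$.
- **Case II.** We have $\eta>0$, $\bar\kappa_k<\infty$ for $k<N$, and one of the numbers $\mu_{jl}$ belonging to the index $N$ equals one.

To see this, note first that if $\eta=0$, then Lemma 2(i) gives $Q(0,r)\ge1$. So Case I holds with $N=0$.

Now let $\eta>0$ and $\bar\kappa_k=\infty$. Consider the set of $\tau\in[0,1]$ for which $\bar\kappa_0,\dots,\bar\kappa_k$ are finite with data $(\tau\eta,\tau r)$. It is relatively open and contains zero. Take the least $\tau$ outside it, and let $N$ be the first index with $\bar\kappa_N=\infty$ for this $\tau$. The numbers $t_0,\dots,t_N$ are continuous at $\tau$, so the largest $\mu_{jl}$ at index $N$ is exactly one. Since (A1) asks only for upper bounds, we may use these smaller data. This is Case II.

*Step 2: a Lipschitz model.* Write points of $\mathbb R^3$ as $(s,\zeta,w)$, and use either of the norms
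$$\max\{|s|+|w|,\ |\zeta+w|\},\qquad\max\{|s|,|\zeta|\}+|w|.$$
The first is the maximum norm of $(s+w,s-w,\zeta+w)$. The second is the sum norm of $((s+\zeta)/2,(s-\zeta)/2,w)$. Both dominate $|s|+|w|$ and $|\zeta+w|$, and both equal $|s|+|w|$ when $|\zeta|\le|s|$. In particular,
$$P(s,\zeta,w)=(0,0,\zeta+w)$$
is a projection of norm one.

Let $Z$ be the continuous function with $Z(0)=0$ that has slope $(-1)^{k+1}$ on $[p_k,p_{k+1}]$ for $k<N$, and slope zero elsewhere. Put
$$S(s)=\min\{\eta+\Omega(s),p_N\},\qquad G(s,\zeta,w)=\big(S(s),Z(S(s)),Y(s,w)\big).$$
Since $Z$ is 1-Lipschitz, (10) gives $\|G'(x)\|\le\omega(\|x\|)$ almost everywhere. Also $\|G(0)\|\le\eta$.

We run the scheme formally on $f=\mathrm{id}-G$, using assigned operators $I-T(v)$ in place of derivatives. Set
$$v_k=\big(p_k,Z(p_k),(-1)^kb_k\big),\qquad 0\le k\le N.$$
Then $\|v_k\|=t_k$. We may assume $N=0$ or $\eta>0$, so the first coordinates of these points are distinct.

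For $k<N$, assign $T(v_k)=\omega(t_k)P$ and $C_k=I+a_jP$, with $a_j$ evaluated at the norms of the current nodes. Because $P^2=P$, formulas (5) and (6) give $W_k=I+\bar\kappa_kP$. Moreover,
$$f(v_k)=\big(-\Delta_k,\ (-1)^k\Delta_k,\ (-1)^k(b_k+g_k)\big),\qquad Pf(v_k)=\big(0,0,(-1)^k\rho_k\big).$$
Thus $v_k-W_kf(v_k)=v_{k+1}$ for $k<N$.

In Case II, assign $T(v_N)=\omega(t_N)P$. One of the operators to be inverted is then $I-P$, which is singular.

*Step 3: closing the orbit in Case I.* Let $\ell$ be the line of points $(p_N,Z(p_N),w)$. It contains $v_N$ and none of the earlier points. Put
$$\tau_0=-h(p_N,b_N)/\omega(t_N)\in[-1,0].$$
For a parameter $\tau\in[\tau_0,1]$, assign $T(v)=\tau\omega(\|v\|)P$ on $\ell$. From index $N$ on, use the weights $I+\max\{\tau,0\}a_jP$.

Since $N$ begins a cycle, the later operators $W_k$ involve no earlier point. Each has the form $I+\kappa P$ with real $\kappa$. On $\ell$ we have $f=(0,0,(1+h)w)$, where $h=h(p_N,|w|)$. So a substep preserves $\ell$ and acts by
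$$w\mapsto-\big(h+\kappa(1+h)\big)w.\tag{11}$$

If, for some $\tau$, a singular operator occurs in the cycle starting at $v_N$, we have alternative (a). Otherwise all quantities in this cycle depend continuously on $\tau$. Each inverted operator is $I-\mu P$ with $\mu\ne1$, and $\mu\le0$ at $\tau_0$. Hence $\mu<1$ for all $\tau$.

At $\tau=\tau_0$, the first substep has $\kappa=-h/(1+h)$. It sends $w$ to zero, where it stays. At $\tau=1$, comparison of (11) with (7) shows that the cycle ends with $|w|=Q(p_N,b_N)b_N\ge b_N$.

For some $\tau$, therefore, the cycle ends with $|w|=b_N$. The rules on $\ell$ are symmetric under $w\mapsto-w$. So every later cycle starts at one of the points $(p_N,Z(p_N),\pm b_N)$, where $f\ne0$. This is alternative (b), and the whole orbit is finite.

*Step 4: smoothing.* Apply Lemma 3 to this finite orbit, with the factor $\sqrt\lambda$. Put $F=\mathrm{id}-\widetilde G$, $\bar x=0$ and $x_0=\sqrt\lambda\,v_0$. Keep the same weights along the orbit, and use $I$ elsewhere. They remain admissible, because the $a_j$ are nondecreasing. The true scheme for $F$ generates the points $\sqrt\lambda\,v_k$ with the same operators as the formal one. $\square$

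**Corollary 1.** *For a weighted scheme, a strictly increasing $\omega$ and $\bar x=x_0$, put*
$$\eta_*=\sup\{\eta:\text{(C) holds for }(\eta,0)\}.$$
*If $\eta<\eta_*$, the scheme converges under (A1), (A2) and (A4), in every Banach space and for all admissible weights. If $\eta>\eta_*$, it fails for some $C^\infty$ equation on $\mathbb R^3$ and some admissible weights. For $\eta\ne\eta_*$, one of the finite tests (T+), (T−) decides which case occurs.*

**Proof.** Combine Lemmas 1 and 2 with Theorems 1 and 3. $\square$

**Remark 2.** Suppose $\Pi$ is a norm-one projection of $E$ onto a subspace isometric to one of the two spaces in Theorem 3. Then $\mathrm{id}-\widetilde G\circ\Pi$ is a counterexample in $E$. So $\eta_*$ is also the exact threshold in $C[0,1]$, in $L^1[0,1]$, and in $\mathbb R^d$, $d\ge3$, with either norm.

The counterexamples have bounded derivatives of every order on each ball. Thus no purely qualitative assumption of finite or $C^\infty$ smoothness can improve the criterion.

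Scalar equations behave differently.

**Theorem 4.** *Consider a plain scheme with $E=E_1=\mathbb R$ and $\bar x=x_0$. Let $\omega$ be strictly increasing, with $\omega(\sigma)=1/3$ for some $\sigma$, and put $\eta_{\mathbb R}=\sigma-\Omega(\sigma)$. If $\eta<\eta_{\mathbb R}$, (A1) and (A2) hold, and $B[x_0,p_*]\subset D$, then the scheme converges to a solution. If $\eta>\eta_{\mathbb R}$, it fails for some $C^\infty$ function satisfying (A1) and (A2).*

**Proof.** Let $\eta<\eta_{\mathbb R}$. Then $p_*<\sigma$, so $\mu=\omega(p_*)<1/3$. Normalize so that $x_0=0$, $F'(0)=1$ and $F(0)\le0$. For $0\le v\le p_*$,
$$-F(v)\le\eta+\Omega(v)-v=\int_v^{p_*}(1-\omega(s))\,ds\le(p_*-v)(1-\omega(v)).\tag{12}$$
Hence the increasing function $F$ has a zero $x_*\in[0,p_*]$.

Suppose that $v_0,\dots,v_k\in[0,p_*]$. Then $(1+\mu)^{-1}\le W_i\le(1-\mu)^{-1}$ for $i\le k$, and
$$|v_{i+1}-x_*|\le\frac{2\mu}{1-\mu}|v_i-x_*|.$$
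The factor is below one. In particular $v_{k+1}\ge0$, and it remains to prove $v_{k+1}\le p_*$. There are three possibilities.

- If $v_k\ge x_*$, then $v_{k+1}\le v_k$.
- If $v_k<x_*$ and $v_i>v_k$ for some $i<k$, the decrease of the errors forces $v_i>x_*$ and $v_{k+1}\le v_i$.
- If $v_k<x_*$ and all $v_i\le v_k$, then $W_k\le(1-\omega(v_k))^{-1}$, and (12) applies.

This completes the induction and proves convergence.

Now let $\eta>\eta'>\eta_{\mathbb R}$, and form $\{p_k\}$ with $\eta'$. Some multiple $N$ of $m$ has $a=p_N>\sigma$. Define
$$G(x)=\eta'+\Omega(x)\quad(x\le a),\qquad G(x)=G(a)-(x-a)/3\quad(x\ge a).$$
Assign $T(p_k)=0$ for $k<N$, and $T=1/3$ at $a$ and at $a'=a+3\Delta_N/2$.

The function $\mathrm{id}-G$ takes the values $-\Delta_N$ at $a$ and $\Delta_N$ at $a'$. The formal orbit therefore passes through $p_0,\dots,p_N$ and then alternates between $a$ and $a'$. Apply Lemma 3 with $\lambda=\eta/\eta'$. $\square$

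**Remark 3.** Under the assumptions on $\omega$ in Theorem 4, $\eta_*\le\eta_{\mathbb R}$ for every plain scheme. For Traub's $m$-step scheme, $\eta_*\to\eta_{\mathbb R}$ as $m\to\infty$. Indeed, $b_m=0$, so for $\eta<\eta_{\mathbb R}$ we have $q(p_*,e_m)\to3\omega(p_*)<1$.

## 4. Local Convergence

Take $\bar x=x_*$, where $F(x_*)=0$ and $F'(x_*)$ is invertible. Only one condition is needed.

**(H)** $\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le\omega(\|x-x_*\|)$ for all $x\in D$.

**Theorem 5.** *Fix a weighted $m$-step scheme and a strictly increasing $\omega$. Put $R=\sup\{r:Q(0,r)<1\}$. If (H) holds, $r=\|x_0-x_*\|<R$ and $B[x_*,\sup_kb_k]\subset D$, where (4) is formed with $\eta=0$, then for all admissible weights*
$$\|x_n-x_*\|\le Q(0,r)^n\,r.$$
*No larger radius is valid, even for $C^\infty$ functions on the real line. All plain schemes have the same radius*
$$R=\sup\{r>0:\ 2\omega(r)+\Omega(r)/r<1\}.\tag{13}$$

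**Proof.** With $\eta=0$ we have $p_k=0$ and $e_k=b_k$. The estimate follows from Theorem 1 and the proof of Lemma 2(i).

If $r>r'>R$, then $Q(0,r')\ge1$. This is Case I of the proof of Theorem 3 with $N=0$. The model orbit lies on the $w$-axis, which is invariant under $G$ and $P$. Lemma 3 with $X=\mathbb R$ and $\lambda=r/r'$ gives a scalar counterexample.

Formula (13) is Lemma 2(iv). $\square$

For $\omega(t)=L_0t^\alpha$, formula (13) gives $L_0R^\alpha=(1+\alpha)/(3+2\alpha)$. In particular, under a center-Lipschitz condition alone, Traub's scheme has exactly the same radius $2/(5L_0)$ as Newton's, however many substeps it uses.

## 5. Numerical Experiments

In the examples $r=0$ and $\omega(t)=L_0t$. By scaling we take $L_0=1$. Then
$$p_{k+1}=\eta+\tfrac12p_k^2,\qquad p_*=1-\sqrt{1-2\eta},\qquad q(p,b)=3p+\tfrac52b.$$

**Example 1.** For Traub's $m$-step scheme, which is Newton's when $m=1$, recurrence (4) reads
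$$b_{k+1}=\frac{b_k(p_k+b_k/2)+t_{mn}(b_k+\Delta_k)}{1-t_{mn}},\qquad mn\le k<m(n+1).$$
The tests of Lemma 2 give the following rounded values.

| $m$ | $\eta$ | $k$ | $p_k$ | $b_k$ | Test value | (C) |
|---|---|---|---|---|---|---|
| 1 | 0.267 | 4 | 0.31592 | 0.01757 | $q(p_*,e_k)=0.9996$ | holds |
| 1 | 0.268 | 5 | 0.31836 | 0.01846 | $q(p_k,b_k)=1.0012$ | fails |
| 3 | 0.276 | 6 | 0.33048 | 0.00238 | $q(p_*,e_k)=0.9984$ | holds |
| 3 | 0.277 | 6 | 0.33197 | 0.00246 | $q(p_k,b_k)=1.0021$ | fails |

Thus
$$0.267\le L_0\eta_*\le0.268\quad\text{(Newton)},\qquad0.276\le L_0\eta_*\le0.277\quad\text{(Traub)}.$$
The three step scheme has a strictly larger guaranteed region than Newton's. Both thresholds are strictly below the scalar value $L_0\eta_{\mathbb R}=5/18=0.2777\ldots$.

**Example 2.** Under (A2) alone, adding up Newton step lengths gives the classical majorizing sequence
$$s_0=0,\qquad s_1=\eta,\qquad s_{n+1}-s_n=\frac{s_n+3s_{n-1}}{2(1-s_n)}(s_n-s_{n-1}).$$
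For $\eta=1/4$ we obtain $s_2\approx0.2917$, $s_3\approx0.3223$ and $s_4\approx0.3494$. The quotient exceeds one at $n=4$ and keeps increasing until $s_n\ge1$. So no analysis of this sequence can reach the thresholds of Example 1.

**Example 3.** In $C[0,1]$, consider the Hammerstein operator
$$F(x)(s)=x(s)-f(s)-\int_0^1\mathcal K(s,t)\,\phi(x(t))\,dt.$$
Assume that $\mathcal K$ is continuous with $\max_s\int_0^1|\mathcal K(s,t)|\,dt\le1$. Let $\phi\in C^1(\mathbb R)$ satisfy $\phi(0)=0$ and $|\phi'(u)|\le|u|$.

At $x_0=0$, conditions (A1) and (A2) hold with $L_0=1$ and $\eta=\|f\|$. If $\|f\|\le0.276$, Traub's scheme converges, and $\|x_2-x_*\|<0.0026$ by (8). This applies to $\phi'(u)=u\sin(\nu u)$, uniformly in $\nu$.

## 6. Conclusions

Under a center condition alone, the worst behavior of a Newton-like process with prescribed norm bounds is described exactly by the two sequences in (4). One follows the modified Newton scheme, and the other measures an oscillation transverse to it. For the weighted schemes of Definition 1 and strictly increasing moduli, this determines the exact semi-local threshold and the exact local radius. Away from the threshold, the criterion is decided by a finite computation.

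Three questions are left open. They concern the exact threshold in Hilbert space, the threshold when a second modulus of continuity is also prescribed, and the threshold of individual divided difference schemes such as Ostrowski's, for which Theorem 1 gives only a sufficient condition.
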